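# Regularized barycentric Rényi divergences with negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barycentric Rényi divergence is obtained by minimizing a weighted sum of quantum relative entropies over their common first argument. For positive weights, monotone relative entropies and invertible inputs, Mosonyi [arXiv:2609.17517] showed that its regularization is always the log-Euclidean divergence. We ask what happens when some weights are negative, as they are for Rényi orders $\alpha>1$.

We work with a one-parameter family of monotone and additive relative entropies that contains the Umegaki and the Belavkin–Staszewski ones. For this family we determine all possible joint growth rates of the relative entropies of a sequence of states with respect to the tensor powers of finitely many invertible operators. This gives a single-letter formula for the regularized barycentric divergences on invertible inputs, for any number of variables and all real weights. Its special cases include the sandwiched Rényi divergence of every order $\alpha>1$. For arbitrary monotone and additive relative entropies, we show that the log-Euclidean formula holds on all invertible inputs if and only if every negative weight carries the Umegaki relative entropy.

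## I. Introduction

Let $\mathcal X$ be a finite set and let $P$ be a *weight function* on it, that is, a family of non-zero real numbers $P(x)$ summing to $1$. The multivariate Rényi quantity of strictly positive probability distributions $(W_x)_{x\in\mathcal X}$ can be expressed through the relative entropy as

$$-\log\sum_i\prod_x W_x(i)^{P(x)}=\min_\omega\sum_xP(x)D(\omega\|W_x).$$

Two kinds of weight functions appear in the asymptotic comparison of classical experiments [3]: those that are positive, and those with exactly one positive value. For $P=(\alpha,1-\alpha)$, they correspond to the Rényi orders $\alpha\in(0,1)$ and $\alpha>1$.

Mosonyi, Bunth and Vrana [2] took the right-hand side as a definition in the quantum case, for arbitrary real weights. Given quantum relative entropies $(D^{q_x})_{x\in\mathcal X}$ and positive definite operators $W=(W_x)_{x\in\mathcal X}$, the *barycentric Rényi divergence* and its regularization are

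$$D_P^{\mathrm b,\mathbf q}(W):=\inf_{\omega}\sum_xP(x)D^{q_x}(\omega\|W_x),\qquad \overline D_P^{\mathrm b,\mathbf q}(W):=\lim_{n\to\infty}\frac1nD_P^{\mathrm b,\mathbf q}(W^{\otimes n}),$$

where the infimum is over states. The Umegaki relative entropy $D^{\mathrm{Um}}$ generates the additive *log-Euclidean* divergence [2, 8],

$$D_P^{\mathrm{b,Um}}(W)=-\log\operatorname{Tr}\exp\sum_xP(x)\log W_x .$$

Mosonyi [1] proved that $\overline D_P^{\mathrm b,\mathbf q}=D_P^{\mathrm{b,Um}}$ on invertible inputs whenever $P$ is positive and all $D^{q_x}$ are monotone. In that case, regularization erases the choice of the relative entropies.

In this paper we ask what regularization does when $P$ has negative values. A positive weight only tests how small a relative entropy can be. With both signs present, one has to know how large some relative entropies of a state can be while others are kept small.

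To state the answer, let $D^{\max}$ denote the Belavkin–Staszewski relative entropy, and set

$$D^{[s]}(\rho\|\sigma):=\frac1sD^{\max}(\rho\|\sigma^s)-\frac{1-s}{s}\operatorname{Tr}\rho\log\rho,\quad s\in(0,1],\qquad D^{[0]}:=D^{\mathrm{Um}}.$$

These are monotone and additive quantum relative entropies (Proposition III.3), and $D^{[1]}=D^{\max}$. With $H$ denoting the von Neumann entropy, write

$$A/B:=B^{-1/2}AB^{-1/2},\qquad \ell_R(X):=\max\{\operatorname{Tr}\tau\log X:\ \tau\text{ a state},\ H(\tau)\ge R\}.$$

Our main result, Theorem III.9, is the following.

**Theorem I.1.** *Let $P$ be a weight function that is positive on $\mathcal X_+$ and negative on $\mathcal X_-=\mathcal X\setminus\mathcal X_+$. Let $D^{q_x}=D^{[s_x]}$ with $s_x\in[0,1]$, and let all $W_x$ be positive definite. Then*

$$\overline D_P^{\mathrm b,\mathbf q}(W)=\inf\Big\{\sum_xP(x)E_x-R\Big\},$$

*where the infimum is over states $\tau$ on a single copy of the system, and real numbers $R$ and $(E_x)_{x\in\mathcal X}$, such that*

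- **(C1)** $0\le R\le H(\tau)$;
- **(C2)** $E_x\ge-\operatorname{Tr}\tau\log W_x$ *for* $x\in\mathcal X_+$, *and* $E_x=-\operatorname{Tr}\tau\log W_x$ *for every* $x\in\mathcal X$ *with* $s_x=0$;
- **(C3)** $s_yE_y\le uE_x+\ell_R(W_x^u/W_y^{s_y})$ *for* $x\in\mathcal X_+$, $y\in\mathcal X_-$ *and* $u\in[0,s_x]$.

This is a convex optimization problem. For positive weights (C3) is void, and the log-Euclidean formula is recovered. However many variables there are, each additional constraint involves only two of them. The same constraints describe all joint growth rates of the relative entropies (Theorem III.8).

The problem can be solved explicitly in several cases (Corollaries III.10 and III.12). For $\alpha>1$, put

$$\overline D_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma):=\frac{\overline D^{\mathrm b,\mathbf q}_{(\alpha,1-\alpha)}(\rho,\sigma)}{1-\alpha},\qquad D_{\alpha,z}(\rho\|\sigma):=\frac{\log\operatorname{Tr}\big(\rho^{\alpha/z}/\sigma^{(\alpha-1)/z}\big)^z}{\alpha-1}.$$

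On states, $D_{\alpha,z}$ is the Rényi $(\alpha,z)$-divergence [6], and $D_{\alpha,\alpha}$ is the sandwiched Rényi divergence [4, 5].

**Theorem I.2.** *The following hold on positive definite inputs.*

*(i) If $z\ge\alpha>1$, $D^{q_0}=D^{\max}$ and $D^{q_1}=D^{[(\alpha-1)/z]}$, then $\overline D_\alpha^{\mathrm b,\mathbf q}=D_{\alpha,z}$.*

*(ii) If $P(0)$ is the only positive weight and all $D^{q_x}=D^{\max}$, then*

$$\overline D_P^{\mathrm b,\max}(W)=-\log\min_{t}\ \|W_0\|_{1/t_0}\prod_{y\ne0}\big\|(W_0/W_y)^{|P(y)|}\big\|_{1/t_y},\tag{1}$$

*where $t$ runs over the probability distributions on $\mathcal X$ and the norms are Schatten norms.*

Thus, above order one, the regularized barycentric construction reaches the divergence that governs the strong converse exponent of state discrimination [7]. For general generators, Theorem III.14 and Proposition III.15 give the following.

**Theorem I.3.** *Let all $D^{q_x}$ be monotone and additive, and consider positive definite inputs.*

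*(i) $\overline D_P^{\mathrm b,\mathbf q}=D_P^{\mathrm{b,Um}}$ on all such inputs if and only if $D^{q_y}=D^{\mathrm{Um}}$ whenever $P(y)<0$.*

*(ii) If $\alpha>1$ and $\overline D_\alpha^{\mathrm b,\mathbf q}$ is monotone, then it is the sandwiched Rényi divergence.*

The closest earlier work is [1], from which we take the idea of studying these divergences with universal symmetric states. Our asymptotically optimal states are constructed differently. Mosonyi and Ogawa [7, 8] obtained the sandwiched divergence by regularizing after pinching the inputs, whereas here the inputs are left unchanged. Rubboli [11] obtained $D_{\alpha,\alpha-1}$, $\alpha>2$, by regularizing the maximal Rényi divergence, which is a different quantity from (1).

The family $D^{[s]}$ resembles the geodesic relative entropies of Capel and Costa Rico [9], in which the power is put on the first argument instead. On faithful states it belongs to the class characterized by Roy [10]. We give a direct proof of its monotonicity.

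## II. Preliminaries

All Hilbert spaces are finite-dimensional, and $d:=\dim\mathcal H$. We write $\mathcal S(\mathcal H)$ for the states on $\mathcal H$, and $A>0$ if $A$ is positive definite. Powers and logarithms of positive semi-definite (PSD) operators are taken on their supports. We say that $X\ge Y$ *on* a subspace $L$ if $\langle\xi,X\xi\rangle\ge\langle\xi,Y\xi\rangle$ for all $\xi\in L$.

For $p\in(0,\infty)$ let $\|X\|_p:=(\operatorname{Tr}|X|^p)^{1/p}$, and let $\|X\|_{1/0}=\|X\|_\infty$ be the operator norm. The Gibbs variational principle states that

$$\max_{\tau\in\mathcal S(\mathcal H)}\{\operatorname{Tr}\tau\log X+tH(\tau)\}=\log\|X\|_{1/t},\qquad X>0,\ t\ge0.\tag{2}$$

**Lemma II.1.** *For positive definite operators and $R\in[0,\log d]$,*

$$\ell_R(X)=\inf_{p\in(0,\infty)}\{\log\|X\|_p-R/p\},\tag{3}$$

$$\ell_R(A/C)\le\ell_R(A/B)+\ell_R(B/C).\tag{4}$$

*Moreover, with $t$ running over probability vectors,*

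$$\max_{R\in[0,\log d]}\Big\{R+\sum_i\ell_R(Y_i)\Big\}=\min_t\sum_i\log\|Y_i\|_{1/t_i}.\tag{5}$$

**Proof.** We have $\ell_R(X)=\max_\tau\inf_{t>0}\{\operatorname{Tr}\tau\log X+t(H(\tau)-R)\}$. The left-hand side of (5) equals $\max_{(\tau_i)}\min_t\sum_i[\operatorname{Tr}\tau_i\log Y_i+t_iH(\tau_i)]$. Hence (3) and (5) follow from Sion's minimax theorem and (2).

Since $\|A/C\|_p=\|A^{1/2}C^{-1/2}\|_{2p}^2$, the Hölder inequality gives $\|A/C\|_p\le\|A/B\|_{p'}\|B/C\|_{p''}$ for all positive exponents with $1/p=1/p'+1/p''$. Together with (3), this yields (4). $\square$

For $A>0$, the operator $A^{\otimes n}$ has $v\le(n+1)^d$ spectral projections $Q_j$. Every PSD operator $X$ satisfies the *pinching inequality* $X\le v\sum_jQ_jXQ_j$.

The monotonicity of the sandwiched Rényi divergence [12] states that for every completely positive trace-preserving (CPTP) map $\Phi$,

$$\|\Phi(A)/\Phi(\sigma)^s\|_{1/(1-s)}\le\|A/\sigma^s\|_{1/(1-s)},\qquad s\in(0,1),\tag{6}$$

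whenever $A\ge0$, $\sigma>0$ and $\Phi(\sigma)>0$.

We also use *universal symmetric states* [13]. These are invertible states $\Omega_n$ on $\mathcal H^{\otimes n}$ that commute with all permutation-invariant operators and satisfy $\tau^{\otimes n}\le g(n)\Omega_n$ for every $\tau\in\mathcal S(\mathcal H)$, where $g$ is a polynomial. This bound and the non-negativity of the relative entropy give

$$nH(\tau)\le-\operatorname{Tr}\tau^{\otimes n}\log\Omega_n\le nH(\tau)+\log g(n).\tag{7}$$

Let $A\ge0$ be non-zero, $B>0$ and $p\in(0,\infty)$. Apply the defining bound to $\tau\propto(A/B)^p$, take $p$-th roots of the two commuting sides, and conjugate by $(B^{1/2})^{\otimes n}$. This gives

$$A^{\otimes n}\le g(n)^{1/p}\,\|A/B\|_p^n\ \Omega_n^{1/p}B^{\otimes n}.\tag{8}$$

## III. Regularization with real weights

### A. Quantum relative entropies

As in [1], a *quantum relative entropy* is an isometrically invariant function $D^q(\rho\|\sigma)$ of PSD operators, $\rho\ne0$, that agrees with the Kullback–Leibler divergence on commuting pairs. It is required to be strictly positive on pairs of distinct states, and finite exactly when $\operatorname{ran}\rho\subseteq\operatorname{ran}\sigma$. It is *monotone* if it does not increase under CPTP maps, and *additive* if $D^q(\rho\|\sigma)/\operatorname{Tr}\rho$ is additive under tensor products.

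Let $\mathfrak D$ be the class of monotone and additive quantum relative entropies. Its smallest and largest members are [14, 15]

$$D^{\mathrm{Um}}(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad D^{\max}(\rho\|\sigma)=\operatorname{Tr}\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2}).$$

The latter equals $\operatorname{Tr}\sigma f(\rho/\sigma)$ with the operator convex function $f(x)=x\log x$, so it is convex in $\rho$.

The class $\mathfrak D$ also contains the geometric relative entropies of [1, 2],

$$D^{\#_\gamma}(\rho\|\sigma):=\frac{D^{\mathrm{Um}}(\rho\|\sigma\#_\gamma\rho)}{1-\gamma},\quad\gamma\in[0,1),\qquad D^{\#_1}:=D^{\max},$$

which increase with $\gamma$. Here $\#_\gamma$ is the Kubo–Ando weighted geometric mean, and $\sigma\#_0\rho$ is the largest PSD operator below $\sigma$ with range in $\operatorname{ran}\rho$.

**Lemma III.1.** *Let $D^q\in\mathfrak D$, let $\omega$ be a state, and let $\sigma,\sigma'$ be non-zero PSD operators with $\sigma\le c\sigma'$. Then $D^q(\omega\|\sigma')\le D^q(\omega\|\sigma)+\log c$.*

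**Proof.** Put $\Delta:=\sigma'-\sigma/c\ge0$. Tensor $(\omega,\sigma)$ with the classical pair $(1,0)$, $(1/c,\operatorname{Tr}\Delta/\operatorname{Tr}\sigma)$. This adds $\log c$ to the relative entropy. Now read and discard the classical bit. Keep the system on the first outcome, and replace it by $\Delta/\operatorname{Tr}\Delta$ on the second (by any state if $\Delta=0$). The resulting pair is $(\omega,\sigma')$. $\square$

**Lemma III.2.** *Let $\omega$ be a state, $A\ge0$ non-zero, $B>0$, $p\in(0,\infty)$ and $\gamma\in[0,1]$. Then*

$$D^{\#_\gamma}(\omega\|B)+H(\omega)/p\le D^{\#_\gamma}(\omega\|A)+\log\|A/B\|_p.$$

**Proof.** If $Z>0$ commutes with $\omega$ and $B$, then $D^{\#_\gamma}(\omega\|ZB)=D^{\#_\gamma}(\omega\|B)-\operatorname{Tr}\omega\log Z$. This is clear for $\gamma=1$, and for $\gamma<1$ it follows from $(ZB)\#_\gamma\omega=Z^{1-\gamma}(B\#_\gamma\omega)$. By (7), therefore,

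$$D^{\#_\gamma}\big(\omega^{\otimes n}\big\|\Omega_n^{1/p}B^{\otimes n}\big)=n\big[D^{\#_\gamma}(\omega\|B)+H(\omega)/p\big]+O(\log n).\tag{9}$$

By (8) and Lemma III.1, the left-hand side is at most $nD^{\#_\gamma}(\omega\|A)+n\log\|A/B\|_p+O(\log n)$. Divide by $n$ and let $n\to\infty$. $\square$

**Proposition III.3.** *$D^{[s]}\in\mathfrak D$ for every $s\in[0,1]$.*

**Proof.** Let $s\in(0,1)$. Isometric invariance, classical reduction, finiteness and additivity are clear from the definition. Positivity follows from

$$D^{[s]}(\rho\|\sigma)-D^{\mathrm{Um}}(\rho\|\sigma)=\frac1s\big[D^{\max}(\rho\|\sigma^s)-D^{\mathrm{Um}}(\rho\|\sigma^s)\big]\ge0.$$

To prove monotonicity under $\Phi$, we may rescale the first argument to a state $\omega$. By restricting to supports, we may also assume that $\sigma>0$ and $\Phi(\sigma)>0$.

Let $p:=1/(1-s)$ and $A_n:=\Omega_n^{1/p}(\sigma^s)^{\otimes n}$. Then $\|A_n/(\sigma^{\otimes n})^s\|_p=1$, so $\|\Phi^{\otimes n}(A_n)/(\Phi(\sigma)^{\otimes n})^s\|_p\le1$ by (6). Hence

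$$\begin{aligned}ns\,D^{[s]}(\Phi(\omega)\|\Phi(\sigma))&\le D^{\max}\big(\Phi(\omega)^{\otimes n}\big\|\Phi^{\otimes n}(A_n)\big)\\&\le D^{\max}(\omega^{\otimes n}\|A_n)=ns\,D^{[s]}(\omega\|\sigma)+O(\log n).\end{aligned}$$

The first inequality is Lemma III.2 with $B=(\Phi(\sigma)^{\otimes n})^s$, the second is the monotonicity of $D^{\max}$, and the equality is (9). Divide by $n$ and let $n\to\infty$. $\square$

For a state $\omega$ and $A>0$, put $C(\omega\|A):=D^{\max}(\omega\|A)+H(\omega)$. Since $D^{\max}$ is the largest member of $\mathfrak D$, Proposition III.3 gives

$$C(\omega\|A^s)=s\big[D^{[s]}(\omega\|A)+H(\omega)\big]\le s\,C(\omega\|A),\qquad s\in[0,1].\tag{10}$$

### B. Joint growth rates

Fix $W_x>0$ and $s_x\in[0,1]$ for $x\in\mathcal X$. In this subsection, $\mathcal X_+\ne\emptyset$ and $\mathcal X_-$ are any two sets with union $\mathcal X$, and they may overlap. A triple $(\tau,R,E)$ is called *feasible* if it satisfies (C1)–(C3). By (3), the feasible triples form a closed convex set.

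For $\omega\in\mathcal S(\mathcal H^{\otimes n})$, let $\tau(\omega)$ be the average of its one-site marginals, and let

$$R(\omega):=\frac1nH(\omega),\qquad E_x(\omega):=\frac1nD^{[s_x]}(\omega\|W_x^{\otimes n})+R(\omega).$$

**Lemma III.4.** *The triple $(\tau(\omega),R(\omega),E(\omega))$ is feasible.*

**Proof.** Subadditivity and concavity of the entropy give (C1), and $D^{[s]}\ge D^{[0]}=D^{\mathrm{Um}}$ gives (C2). By (10), for $u\in[0,s_x]$,

$$C\big(\omega\|(W_y^{s_y})^{\otimes n}\big)=ns_yE_y(\omega),\qquad C\big(\omega\|(W_x^u)^{\otimes n}\big)\le nuE_x(\omega).$$

Lemma III.2 with $\gamma=1$ then yields $s_yE_y(\omega)+R(\omega)/p\le uE_x(\omega)+\log\|W_x^u/W_y^{s_y}\|_p$ for every $p$. By (3), this is (C3). $\square$

We now show that there are no further constraints. The next two lemmas turn (C3) into the existence of large subspaces.

**Lemma III.5.** *Let $A,B>0$, $u\ge0$ and $p\in(0,\infty)$. For every $n$, there are an eigenvalue $a_n$ of $A^{\otimes n}$, a non-zero subspace $L_n$ of its eigenspace, and $\beta_n>0$, such that $(B^{-1})^{\otimes n}\ge\beta_nI$ on $L_n$ and*

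$$\log\dim L_n+p\log(a_n^u\beta_n)\ge np\log\|A^u/B\|_p-O(\log n).$$

**Proof.** Let $X:=(A^{u/2}B^{-1}A^{u/2})^{\otimes n}$, so that $\operatorname{Tr}X^p=\|A^u/B\|_p^{np}$. By the pinching inequality, some spectral projection $Q$ of $A^{\otimes n}$, with eigenvalue $a_n$, satisfies $\operatorname{Tr}X^p\le v^{p+1}\operatorname{Tr}(QXQ)^p$.

Let $\mu_1\ge\mu_2\ge\dots$ be the non-zero eigenvalues of $QXQ$, and choose $l$ to maximize $l\mu_l^p$. Then

$$\operatorname{Tr}(QXQ)^p\le l\mu_l^p\sum_{j\le d^n}1/j\le(1+n\log d)\,l\mu_l^p.$$

Take $L_n$ to be the span of the first $l$ eigenvectors, and $\beta_n:=\mu_la_n^{-u}$. $\square$

**Lemma III.6.** *Let $A,B>0$, $R\in[0,\log d]$ and $a,b\in\mathbb R$. Assume that $b\le ua+\ell_R(A^u/B)$ for all $u\in[0,1]$. Then for every $\varepsilon>0$ and all large $n$, there is a subspace of $\mathcal H^{\otimes n}$ of dimension at least $e^{n(R-\varepsilon)}$ on which*

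$$(B^{-1})^{\otimes n}\ge e^{n(b-\varepsilon)}I\qquad\text{and}\qquad(B^{-1})^{\otimes n}\ge e^{n(b-a-\varepsilon)}(A^{-1})^{\otimes n}.$$

**Proof.** Let $K_n$ be the set of $(r,b_0,b_1)\in\mathbb R^3$ for which there is a subspace of dimension at least $e^r$ on which $(B^{-1})^{\otimes n}$ dominates both $e^{b_0}I$ and $e^{b_1}(A^{-1})^{\otimes n}$. These sets are non-empty and closed under decreasing any coordinate. Tensor products of subspaces give $K_n+K_m\subseteq K_{n+m}$. Hence the closure $K$ of $\bigcup_nK_n/n$ is convex. It is also closed under decreasing coordinates, and each coordinate is bounded above on it.

We claim that $w:=(R,b,b-a)\in K$. Otherwise, some linear functional $f$ satisfies $f(w)>\sup_Kf$, and its coefficients must be non-negative. Since $K$ is bounded above, we may perturb them to be positive. After rescaling, they are $(1/p,1-u,u)$ with $p>0$ and $u\in(0,1)$. By the assumption and (3),

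$$f(w)=R/p+b-ua\le\log\|A^u/B\|_p.$$

On the other hand, Lemma III.5 gives the points $(\log\dim L_n,\log\beta_n,\log(a_n\beta_n))\in K_n$, which show that $\sup_Kf\ge\log\|A^u/B\|_p$. This contradiction proves the claim.

Now choose $m$ with $m(w-\frac\varepsilon2\mathbf 1)\in K_m$, and fix $w'\in K_1$. Write $n=jm+i$ with $0\le i<m$. Then $jm(w-\frac\varepsilon2\mathbf 1)+iw'\in K_n$, and this vector dominates $n(w-\varepsilon\mathbf 1)$ for all large $n$. $\square$

**Proposition III.7.** *For every feasible triple $(\tau,R,E)$, there are states $\omega_n\in\mathcal S(\mathcal H^{\otimes n})$ with $R(\omega_n)\to R$ and*

$$\limsup_nE_x(\omega_n)\le E_x\quad(x\in\mathcal X_+),\qquad\liminf_nE_y(\omega_n)\ge E_y\quad(y\in\mathcal X_-).$$

*If $s_y=1$, the second bound also holds with $D^{\#_0}$ in place of $D^{\max}$ in the definition of $E_y(\omega_n)$.*

The construction starts from a maximally mixed state on a subspace that is typical for $\tau$. For each $x\in\mathcal X_+$ we perturb it slightly, keeping its relative entropy for $x$ small while making those for all $y\in\mathcal X_-$ large. We then merge the perturbed states into one state that almost dominates each of them.

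**Proof.** The case $d=1$ is immediate from (C2) and from (C3) with $u=0$, so let $d\ge2$. Lemma III.4 with $\omega=I/d$ gives a feasible triple with $R=\log d$. By convexity, the feasible triples with $R>0$ are therefore dense.

By a diagonal argument, it suffices to assume $R>0$, fix $\varepsilon\in(0,R/2)$, and obtain the assertions up to errors $O(\varepsilon)$. Below, $n$ is large, and

$$m:=|\mathcal X|,\qquad k:=\lceil e^{n(R-2\varepsilon)}\rceil,\qquad T_x:=(W_x^{-s_x})^{\otimes n},\qquad c_x:=s_xE_x.$$

*Step 1: the typical subspace.* For $x\in\mathcal X$, let $\Pi_x$ be the spectral projection of $-\frac1n\log W_x^{\otimes n}$ for the $\varepsilon$-neighbourhood of $-\operatorname{Tr}\tau\log W_x$. By (C2),

$$\Pi_xT_x\Pi_x\le e^{n(c_x+\varepsilon)}I,\qquad x\in\mathcal X_+.\tag{11}$$

Let $N:=\sum_x(I-\Pi_x)$. By the law of large numbers, $\operatorname{Tr}\tau^{\otimes n}N\le\delta^2$ for some positive $\delta=\delta_n\to0$.

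Consider a product eigenbasis of $\tau^{\otimes n}$. By Markov's inequality, the basis vectors $e$ with $\langle e,Ne\rangle\le\delta$ have total probability at least $1-\delta$. By the classical asymptotic equipartition property, there are at least $e^{n(H(\tau)-\varepsilon)}\ge k$ of them. Let $U:\mathbb C^k\to\mathcal H^{\otimes n}$ be an isometry onto the span of $k$ of these vectors. Then

$$\|(I-\Pi_x)U\|_2^2\le k\delta,\qquad x\in\mathcal X.\tag{12}$$

*Step 2: the perturbations.* For each $(x,y)\in\mathcal X_+\times\mathcal X_-$, (C3) and Lemma III.6 give a subspace $L_{xy}$ with $\dim L_{xy}/k\to\infty$ on which

$$T_y\ge e^{n(c_y-\varepsilon)}I,\qquad T_y\ge e^{n(c_y-c_x-\varepsilon)}T_x.\tag{13}$$

Let $M_0$ be the span of the ranges of $\Pi_xU$, $x\in\mathcal X_+$. Choose $k$-dimensional subspaces $M_{xy}\subseteq L_{xy}$ one after the other. We require each to be orthogonal to $M_0$ and to all earlier choices, in every one of the inner products $\langle\cdot,T_z\,\cdot\rangle$, $z\in\mathcal X$. This is possible because each choice is subject to at most $m(m+m^2)k$ linear conditions.

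Choose linear maps $F_{xy}:\mathbb C^k\to M_{xy}$ with $F_{xy}^*T_yF_{xy}=e^{n(c_y-2\varepsilon)}I$. By (13),

$$F_{xy}^*F_{xy}\le e^{-n\varepsilon}I,\qquad F_{xy}^*T_xF_{xy}\le e^{n(c_x-\varepsilon)}I.$$

For $x\in\mathcal X_+$, put

$$V_x:=\Pi_xU+\sum_{y\in\mathcal X_-}F_{xy},$$

and let $V$ be the row operator $(\zeta_x)_{x\in\mathcal X_+}\mapsto\sum_xV_x\zeta_x$. The orthogonality relations and (11) give

$$V_x^*T_xV_x\le(m+1)e^{n(c_x+\varepsilon)}I\quad(x\in\mathcal X_+),\qquad V^*T_yV\ge e^{n(c_y-2\varepsilon)}I\quad(y\in\mathcal X_-).\tag{14}$$

For the second inequality, decompose $V\zeta$ into its $T_y$-orthogonal components in $M_0$ and the $M_{xy'}$, and keep only the components $F_{xy}\zeta_x$. By (12), we also have

$$\|V_x-U\|_2\le\eta\sqrt k,\qquad\text{where }\eta:=\sqrt\delta+me^{-n\varepsilon/2}\to0.$$

*Step 3: the state.* Let $\overline V$ be the average of the $V_x$, and define

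$$G:=\overline V\,\overline V^{\,*}+\eta^{-1}\sum_{x\in\mathcal X_+}(V_x-\overline V)(V_x-\overline V)^*,\qquad\omega:=G/\operatorname{Tr}G.$$

The second term of $G$ has trace at most $4mk\eta$, and the first is within $O(k\eta)$ of $UU^*$ in trace norm. Thus $\operatorname{Tr}G/k\to1$ and $\|\omega-UU^*/k\|_1\to0$. Fannes' inequality gives

$$H(\omega)=\log k+o(n),\qquad\text{so that }R(\omega)\to R-2\varepsilon.\tag{15}$$

By (12), $-\frac1n\operatorname{Tr}\omega\log W_x^{\otimes n}$ is within $\varepsilon+o(1)$ of $-\operatorname{Tr}\tau\log W_x$. This settles all indices with $s_x=0$.

Clearly $\operatorname{ran}\omega\subseteq\operatorname{ran}V$. The inequality $(X+Y)(X+Y)^*\le(1+\eta)(XX^*+\eta^{-1}YY^*)$ shows that

$$V_xV_x^*\le(1+\eta)G,\qquad\text{and hence}\qquad VV^*\le2mG.\tag{16}$$

*Step 4: upper bounds.* Let $x\in\mathcal X_+$ and $\omega':=V_xV_x^*/\|V_x\|_2^2$. By (16), $\omega=\lambda\omega'+(1-\lambda)\omega''$ for some state $\omega''$, where

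$$\lambda=\frac{\|V_x\|_2^2}{(1+\eta)\operatorname{Tr}G}\to1.$$

By (14),

$$D^{\max}(\omega'\|T_x^{-1})\le\log\frac{\|V_x^*T_xV_x\|_\infty}{\|V_x\|_2^2}\le n(c_x+\varepsilon)-\log k+O(1),$$

while $D^{\max}(\omega''\|T_x^{-1})\le\log\|T_x\|_\infty=O(n)$. Convexity of $D^{\max}$ and (15) now give

$$ns_xE_x(\omega)=C(\omega\|T_x^{-1})\le n(c_x+\varepsilon)+o(n).$$

*Step 5: lower bounds.* Let $y\in\mathcal X_-$ and $Y:=T_y^{-1}\#_0\,\omega$. Then $T_y^{1/2}YT_y^{1/2}$ is a positive contraction with range in $\operatorname{ran}(T_y^{1/2}V)$, so it is bounded by the projection onto that subspace. By (14), this projection is at most $e^{-n(c_y-2\varepsilon)}T_y^{1/2}VV^*T_y^{1/2}$. Using (16), we get

$$Y\le e^{-n(c_y-2\varepsilon)}VV^*\le2m(\operatorname{Tr}G)\,e^{-n(c_y-2\varepsilon)}\,\omega.$$

Lemma III.1 with $\sigma'=\omega$ then gives

$$D^{\max}(\omega\|T_y^{-1})\ge D^{\#_0}(\omega\|T_y^{-1})=D^{\mathrm{Um}}(\omega\|Y)\ge n(c_y-2\varepsilon)-\log k-O(1).$$

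Adding $H(\omega)$ and using (15) yields $s_yE_y(\omega)\ge c_y-2\varepsilon-o(1)$, and also the assertion about $D^{\#_0}$. $\square$

**Theorem III.8.** *Let $W_x>0$ and $s_x\in[0,1]$ for $x\in\mathcal X$. For $a\in\mathbb R^{\mathcal X}$, the following are equivalent:*

*(i) There are states $\omega_n$ with $\frac1nD^{[s_x]}(\omega_n\|W_x^{\otimes n})\to a_x$ for all $x$.*

*(ii) There is a triple $(\tau,R,E)$, feasible for $\mathcal X_+=\mathcal X_-=\mathcal X$, with $a_x=E_x-R$ for all $x$.*

**Proof.** If (i) holds, the feasible triples given by Lemma III.4 form a bounded sequence, and any limit point satisfies (ii). The converse is Proposition III.7. $\square$

### C. Regularized barycentric Rényi divergences

From now on, $\mathcal X_+$ and $\mathcal X_-$ are the sets on which the weight function $P$ is positive and negative, respectively. If all $D^{q_x}\in\mathfrak D$ and $W_x>0$, then $D_P^{\mathrm b,\mathbf q}(W^{\otimes n})=O(n)$, and product states show that this sequence is subadditive. By Fekete's lemma, $\overline D_P^{\mathrm b,\mathbf q}(W)$ exists and is at most $D_P^{\mathrm b,\mathbf q}(W)$.

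**Theorem III.9.** *If $D^{q_x}=D^{[s_x]}$ and $W_x>0$ for all $x$, then*

$$\overline D_P^{\mathrm b,\mathbf q}(W)=\inf\Big\{\sum_xP(x)E_x-R:\ (\tau,R,E)\text{ is feasible}\Big\}.$$

**Proof.** Since the weights sum to $1$,

$$\frac1n\sum_xP(x)D^{[s_x]}(\omega\|W_x^{\otimes n})=\sum_xP(x)E_x(\omega)-R(\omega).$$

Lemma III.4 gives the inequality $\ge$, and Proposition III.7 gives $\le$. $\square$

**Corollary III.10.** *In the setting of Theorem III.9, let $\mathcal X_+=\{0\}$, and write $\alpha:=P(0)$, $\rho:=W_0$ and $r:=s_0$. Assume that $s_y>0$ for $y\ne0$, put $z_y:=|P(y)|/s_y$, and assume that $\kappa:=\alpha-r\sum_{y\ne0}z_y\ge0$. Then*

$$\overline D_P^{\mathrm b,\mathbf q}(W)=-\log\min_t\ \|\rho^\kappa\|_{1/t_0}\prod_{y\ne0}\big\|(\rho^r/W_y^{s_y})^{z_y}\big\|_{1/t_y},$$

*where $t$ runs over the probability distributions on $\mathcal X$. In particular, (1) holds. Formula (1) also holds when all generators equal $D^{\#_\gamma}$, for any $\gamma\in[0,1]$.*

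**Proof.** Every feasible triple satisfies

$$-E_0\le\ell_R(\rho),\qquad s_yE_y\le rE_0+\ell_R(\rho^r/W_y^{s_y})\quad(y\neq0).\tag{17}$$

Therefore

$$R-\sum_xP(x)E_x\le R+\kappa\,\ell_R(\rho)+\sum_{y\ne0}z_y\,\ell_R(\rho^r/W_y^{s_y}).\tag{18}$$

Conversely, given $R\in[0,\log d]$, let $\tau$ attain $\ell_R(\rho)$, and define $E$ by requiring equality in (17). Then (C1) and (C2) hold. For $u\in[0,r]$, (4) gives

$$\ell_R(\rho^r/W_y^{s_y})\le(r-u)\ell_R(\rho)+\ell_R(\rho^u/W_y^{s_y}),$$

which is (C3). Thus equality in (18) is attained for every $R$, and (5) yields the formula. If all $s_x=1$, then $\kappa=1$ and we obtain (1).

For $D^{\#_\gamma}$, define $E_x(\omega)$ using this relative entropy. Then (17) holds with $r=s_y=1$, by Lemma III.2 and $D^{\#_\gamma}\ge D^{\mathrm{Um}}$. This gives the inequality $\ge$ in (1). The reverse inequality follows from Proposition III.7, including its last assertion, because $D^{\#_0}\le D^{\#_\gamma}\le D^{\max}$. $\square$

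**Remark III.11.** Formula (1) shows two further differences from the case of positive weights.

First, it need not take the classical value on commuting inputs. For $P=(2,-1)$, $W_0=\operatorname{diag}(1,\varepsilon)$ and $W_1=\operatorname{diag}(1,\varepsilon^2)$, the minimum in (1) is at least $1/\varepsilon$, whereas $\operatorname{Tr}W_0^2W_1^{-1}=2$.

Second, the regularized divergence need not be additive. Let $P=(\alpha,1-\alpha)$ with $\alpha>1$, and let $A=\operatorname{diag}(2,1)$. By the strict monotonicity of power means, the minimum in (1) is attained only at $t=(0,1)$ for $W=(I,A)$, and only at $t=(1,0)$ for $W=(A,A)$. Schatten norms are tensor multiplicative, so the minimum for the tensor product of the two pairs strictly exceeds the product of the minima.

**Corollary III.12.** *Let $z\ge\alpha>1$, $D^{q_0}=D^{\max}$ and $D^{q_1}=D^{[s]}$ with $s=(\alpha-1)/z$. Then $\overline D_\alpha^{\mathrm b,\mathbf q}(\rho\|\sigma)=D_{\alpha,z}(\rho\|\sigma)$ for all $\rho,\sigma>0$.*

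**Proof.** Put $u:=\alpha/z\le1$. By (C3) and (3) with $p=z$, every feasible triple satisfies

$$R-\alpha E_0+(\alpha-1)E_1=R+z(sE_1-uE_0)\le z\log\|\rho^u/\sigma^s\|_z=(\alpha-1)D_{\alpha,z}(\rho\|\sigma).$$

For the reverse inequality, apply Lemma III.5 with $A=\rho$, $B=\sigma^s$ and $p=z$, and let $\omega$ be maximally mixed on $L_n$. Then $C(\omega\|\rho^{\otimes n})=-\log a_n$ and $C(\omega\|(\sigma^s)^{\otimes n})\ge\log\beta_n$. Hence

$$\begin{aligned}(\alpha-1)D^{[s]}(\omega\|\sigma^{\otimes n})-\alpha D^{\max}(\omega\|\rho^{\otimes n})&\ge\log\dim L_n+z\log(a_n^u\beta_n)\\&\ge n(\alpha-1)D_{\alpha,z}(\rho\|\sigma)-O(\log n).\qquad\square\end{aligned}$$

### D. General generating relative entropies

We first show that any departure from the Umegaki relative entropy is visible on pure qubit states. The argument is in the spirit of Matsumoto's uniqueness theorem [15]. We identify a unit vector with the corresponding pure state.

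**Lemma III.13.** *If $D^q\in\mathfrak D$ and $D^q\ne D^{\mathrm{Um}}$, then $D^q(\xi\|\sigma)-D^{\mathrm{Um}}(\xi\|\sigma)$ is unbounded above over unit vectors $\xi\in\mathbb C^2$ and operators $\sigma>0$ on $\mathbb C^2$.*

**Proof.** Suppose that the difference is at most $M$. Let $\omega$ be a state and $\sigma>0$ on an arbitrary $\mathcal H$, and let $r>D^{\mathrm{Um}}(\omega\|\sigma)$. The quantum asymptotic equipartition property [16] provides, for large $n$, states $\omega_n'\le e^{nr}\sigma^{\otimes n}$ with $\|\omega_n'-\omega^{\otimes n}\|_1\to0$.

By Uhlmann's theorem, there are purifications $\xi_n$ of $\omega^{\otimes n}$ and $\phi_n$ of $\omega'_n$ with $|\langle\phi_n,\xi_n\rangle|\to1$. Choose a unit vector $\chi_n\perp\phi_n$ with $\xi_n\in\operatorname{span}\{\phi_n,\chi_n\}$, and put

$$\Sigma_n:=e^{-nr}|\phi_n\rangle\langle\phi_n|+\|\sigma^{-1}\|_\infty^{-n}|\chi_n\rangle\langle\chi_n|.$$

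The partial trace of $\Sigma_n$ over the purifying system is at most $2\sigma^{\otimes n}$. By Lemma III.1 and monotonicity,

$$nD^q(\omega\|\sigma)\le\log2+D^q(\xi_n\|\Sigma_n)\le\log2+M+D^{\mathrm{Um}}(\xi_n\|\Sigma_n)=nr+o(n).$$

Thus $D^q(\omega\|\sigma)=D^{\mathrm{Um}}(\omega\|\sigma)$. Rescaling and restricting to supports extend this equality to all pairs, a contradiction. $\square$

**Theorem III.14.** *Let $P$ be a weight function and let all $D^{q_x}\in\mathfrak D$. The following are equivalent:*

*(i) $\overline D_P^{\mathrm b,\mathbf q}(W)=D_P^{\mathrm{b,Um}}(W)$ for all positive definite families $W$.*

*(ii) $D^{q_y}=D^{\mathrm{Um}}$ for all $y\in\mathcal X_-$.*

*If $|\mathcal X_-|\ge2$, they are also equivalent to:*

*(iii) The equality in (i) holds for all commuting positive definite families $W$.*

**Proof.** Assume (ii). Since $D^{q_x}\ge D^{\mathrm{Um}}$ on $\mathcal X_+$, we have $\overline D_P^{\mathrm b,\mathbf q}\ge D_P^{\mathrm{b,Um}}$. For the reverse inequality, bound $D^{q_x}$ by $D^{\max}$ on $\mathcal X_+$, and apply Theorem III.9 with $s_x=1$ on $\mathcal X_+$ and $s_y=0$ on $\mathcal X_-$. Take

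$$\tau\propto\exp\sum_xP(x)\log W_x,\qquad R=H(\tau),\qquad E_x=-\operatorname{Tr}\tau\log W_x.$$

Here (C3) reads $\operatorname{Tr}\tau\log W_x^u\le\ell_R(W_x^u)$, which holds by definition. So the triple is feasible, and its value is $D_P^{\mathrm{b,Um}}(W)$. This proves (i), and hence (iii).

Now suppose that $D^{q_y}\ne D^{\mathrm{Um}}$ for some $y\in\mathcal X_-$. By Lemma III.13, there are $\xi$ and $\sigma>0$ on $\mathbb C^2$ such that

$$\Delta:=D^{q_y}(\xi\|\sigma)-D^{\mathrm{Um}}(\xi\|\sigma)>\frac{\log2}{|P(y)|}.$$

Fix $x_0\in\mathcal X_+$. Let $W_y:=\sigma$, let $W_{x_0}:=|\xi\rangle\langle\xi|+\varepsilon(I-|\xi\rangle\langle\xi|)$, and let all other $W_x$ be $I$. The choice $\omega=\xi$ gives $\overline D_P^{\mathrm b,\mathbf q}(W)\le P(y)D^{q_y}(\xi\|\sigma)$ for every $\varepsilon>0$. As $\varepsilon\searrow0$, however, $D_P^{\mathrm{b,Um}}(W)$ tends to the strictly larger number $P(y)D^{\mathrm{Um}}(\xi\|\sigma)$. So (i) fails.

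If there is a second index $y'\in\mathcal X_-$, take instead $W_y:=\sigma$, $W_{y'}:=\sigma^{-P(y)/P(y')}$, and all other $W_x$ equal to $I$. This family commutes, and $\sum_xP(x)\log W_x=0$. The choice $\omega=\xi$ gives

$$\overline D_P^{\mathrm b,\mathbf q}(W)\le P(y)\Delta<-\log2=D_P^{\mathrm{b,Um}}(W),$$

so (iii) fails. $\square$

With one negative weight, Corollary III.12 gives many regularized divergences that take the classical values on commuting inputs. We close by showing that the sandwiched divergence is the largest possible one, and the only monotone one. Monotonicity here refers to CPTP maps that preserve invertibility.

**Proposition III.15.** *Let $\alpha>1$ and $D^{q_0},D^{q_1}\in\mathfrak D$, and consider $\overline D_\alpha:=\overline D_\alpha^{\mathrm b,\mathbf q}$ on positive definite pairs.*

*(i) If $\overline D_\alpha=D_{\alpha,\alpha}$ on commuting pairs, then $\overline D_\alpha\le D_{\alpha,\alpha}$.*

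*(ii) If $\overline D_\alpha$ is monotone, then $\overline D_\alpha=D_{\alpha,\alpha}$.*

**Proof.** Let $\rho_n$ be the pinching of $\rho^{\otimes n}$ by the spectral projections of $\sigma^{\otimes n}$. By (6) and the pinching inequality, as in [7],

$$D_{\alpha,\alpha}(\rho_n\|\sigma^{\otimes n})=nD_{\alpha,\alpha}(\rho\|\sigma)+O(\log n).\tag{19}$$

By Lemma III.1 and the pinching inequality,

$$n\overline D_\alpha(\rho\|\sigma)=\overline D_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})\le\overline D_\alpha(\rho_n\|\sigma^{\otimes n})+O(\log n).$$

Together with (19), this proves (i).

Assume now that $\overline D_\alpha$ is monotone. Then $n\overline D_\alpha(\rho\|\sigma)\ge\overline D_\alpha(\rho_n\|\sigma^{\otimes n})$. By (19) and (i), it therefore suffices to prove equality on commuting pairs. For these, the choice $\omega\propto\rho^\alpha\sigma^{1-\alpha}$ gives $\overline D_\alpha\ge D_{\alpha,\alpha}$.

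For the reverse inequality, note that $\overline D_\alpha$ is non-increasing in $\sigma$, by Lemma III.1. Approximating $\sigma$ from below, we may thus assume that $\rho=\operatorname{diag}(r_i)$ and $\sigma=\operatorname{diag}(k_i/N)$ with positive integers $k_i$ and $N$. This pair is a coarse-graining of

$$\rho':=\bigoplus_i\frac{r_i}{k_i}I_{k_i},\qquad\sigma':=I/N.$$

When its second argument is scalar, $D^{q_1}$ agrees with $D^{\mathrm{Um}}$, while $D^{q_0}\ge D^{\mathrm{Um}}$ always holds. Hence

$$\overline D_\alpha(\rho\|\sigma)\le\overline D_\alpha(\rho'\|\sigma')\le\frac{D^{\mathrm{b,Um}}_{(\alpha,1-\alpha)}(\rho',\sigma')}{1-\alpha}=D_{\alpha,\alpha}(\rho\|\sigma).\qquad\square$$
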